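# Overfitting is subadditive: convex penalized additive models with arbitrarily dependent covariates

Claude

*Autonomous unpublished manuscript*

## Definitions

We observe a training set $T$ of size $n\ge 2$ with

$$y_i=g^*(x_i)+\epsilon_i .$$

Write $(f,g)_T=\frac1n\sum_i f(x_i)g(x_i)$, with norm $\|\cdot\|_T$, and identify a function with its vector of values when convenient. The Euclidean norm is $|\cdot|$, and $Z$ is a standard Gaussian vector.

Let $\mathcal G_1,\dots,\mathcal G_J$ be linear spaces of functions. They may overlap, and $J$ may exceed $n$. Let $P_j:\mathcal G_j\to[0,\infty]$ be convex and not identically infinite. A convex constraint is a penalty with values $0$ and $\infty$. The minimized training criterion is

$$L(y)=\inf_{g_j\in\mathcal G_j}\Big\{\Big\|y-\sum_j g_j\Big\|_T^2+\sum_jP_j(g_j)\Big\},$$

and the fitted model $\hat g=\sum_j\hat g_j$ is given by any minimizer. Statements about $\hat g$ presume that a minimizer exists. We presume measurability throughout.

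Define the **overfit** at noise level $\sigma>0$ by

$$D_\sigma(P_1,\dots,P_J)=\sigma^2-\inf_{\theta\in\mathbb R^n}E\,L(\theta+\sigma Z).$$

It is the largest expected amount by which the training criterion falls below the noise variance. Expanding the square, with $g=\sum_jg_j$,

$$D_\sigma(P_1,\dots,P_J)=\sup_\theta E\sup_{g_1,\dots,g_J}\Big\{2\sigma(Z,g-\theta)_T-\|g-\theta\|_T^2-\sum_jP_j(g_j)\Big\}.\tag{1}$$

For even penalties, $L$ is convex and even, so $\theta=0$ is optimal. We write $D_\sigma(P_j)$ for the overfit when component $j$ is fitted alone.

The unpublished notes on cross-validated penalized regression from which this paper starts ("the notes") ask how the error of $\hat g$ grows with $J$. We show that the overfit of the additive model is at most the sum of the single-component overfits, for all convex penalties and every design. For sub-Gaussian errors and entropy exponents below 2, the in-sample error is then at most a constant times the sum of the single-component rates. No compatibility, incoherence or independence condition is needed.

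## Assumptions

**Assumption 1 (errors).** Given the covariates, $Ef(\epsilon)\le Ef(\sigma Z)$ for every convex $f:\mathbb R^n\to\mathbb R$. Validation errors satisfy the same condition given the training data and all covariates.

For independent $N(0,\sigma^2)$ errors this is an equality. It also holds for independent centered sub-Gaussian errors, with $\sigma$ a universal multiple of their largest sub-Gaussian norm. This follows by symmetrization and tail comparison, as in Ledoux and Talagrand (1991, Lemma 4.6). The assumption remains true if $\sigma$ is increased.

**Assumption 2 (entropy of each component).** We have $P_j=\lambda_j^2I_j^{v_j}$, where $v_j\ge1$ and $I_j$ is a seminorm with

$$H\big(\delta,\{g\in\mathcal G_j:I_j(g)\le1\},\|\cdot\|_T\big)\le A_j\delta^{-\alpha_j}\quad\text{for all }\delta>0 .$$

Here $H$ is the logarithm of the covering number, with centers in the set, and $a\le\alpha_j\le2-a$ for some $a>0$.

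Only Results 2 and 3 use Assumption 2. Constants $C$ depend only on $a$. Constants in $O_p$ depend only on $a$ and the probability level. In particular, none depends on $J$ or on the design.

## Result 1: Multiple Convex Penalties, arbitrary $X_T$

For every design and all convex penalties as above,

$$D_\sigma(P_1,\dots,P_J)\le\sum_{j=1}^JD_\sigma(P_j).\tag{2}$$

Equality holds when the spaces $\mathcal G_j$ are mutually orthogonal for $(\cdot,\cdot)_T$.

Under Assumption 1, for every $g^*$, additive or not,

$$E\|\hat g-g^*\|_T^2\le\inf_{g_1,\dots,g_J}\Big\{\Big\|\sum_jg_j-g^*\Big\|_T^2+\sum_{j}\big[P_j(g_j)+D_\sigma(P_j)\big]\Big\}.\tag{3}$$

### Proof

We treat the noise variance as time. After a Legendre transform, the expected training criterion solves a parabolic equation whose right side is subadditive. A maximum principle then gives (2).

**Step 1: Conjugates.** Write $f^c(x)=\sup_y\{\langle x,y\rangle-f(y)\}$. For $w\in\mathbb R^n$ put

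$$p_j(w)=\tfrac n2\inf\{P_j(g):g\in\mathcal G_j,\ g(x_i)=w_i\text{ for all }i\}.$$

This function is convex, nonnegative and not identically infinite. Let $\phi_0=\frac n2L$. For $j\ge1$, let $\phi_j(y)=\inf_w\{\frac12|y-w|^2+p_j(w)\}$ be the corresponding function for component $j$ alone.

All of these are finite convex functions. Conjugation turns infimal convolutions into sums, so

$$\phi_j^c=\tfrac12|\cdot|^2+p_j^c\quad(j\ge1),\qquad \phi_0^c=\tfrac12|\cdot|^2+\sum_{j\ge1}p_j^c.\tag{4}$$

Suppose for now that each $p_j$ is strongly convex. Then each $p_j^c$ is finite and has a Lipschitz gradient. By (4) and the duality between smoothness and strong convexity, each of $\phi_0,\dots,\phi_J$ is strongly convex and has a 1-Lipschitz gradient.

For $j=0,\dots,J$ define

$$\phi_{j,t}(y)=E\phi_j(y+\sqrt tZ),\qquad u_j(t,x)=\phi_{j,t}^c(x)-\tfrac12|x|^2+\tfrac{nt}2 .$$

Since $f^c(0)=-\inf f$,

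$$u_0(\sigma^2,0)=\tfrac n2D_\sigma(P_1,\dots,P_J),\qquad u_j(\sigma^2,0)=\tfrac n2D_\sigma(P_j)\quad(j\ge1).$$

By (4), $u_0(0,\cdot)=\sum_{j\ge1}u_j(0,\cdot)$. By Lemma 1 below, for $t>0$ each $u_j$ is smooth, is convex in $x$, and solves

$$\partial_tu_j=F(\nabla^2u_j),\qquad F(B)=\tfrac12\operatorname{tr}\big[B(\mathrm{Id}+B)^{-1}\big].$$

**Step 2: Maximum principle.** Fix $\eta>0$. On $[0,\sigma^2]\times\mathbb R^n$ consider

$$\Psi(t,x)=\sum_{j\ge1}u_j(t,x)-u_0(t,x)+\eta\big(\tfrac12|x|^2+nt\big).$$

Lemma 1 gives $|\sum_{j\ge1}u_j-u_0|\le Jnt/2$. So $\Psi$ is continuous and tends to infinity as $|x|\to\infty$, uniformly in $t$. It therefore attains its minimum at some $(t,x)$.

**Case 1: $t>0$.** At this point $\partial_t\Psi\le0$ and $\nabla^2\Psi\succeq0$. With $B_j=\nabla^2u_j(t,x)\succeq0$, the second condition reads

$$B_0\preceq\sum_{j\ge1}B_j+\eta\,\mathrm{Id}.$$

By Lemma 2, $F(B_0)\le\sum_{j\ge1}F(B_j)+\eta n/2$. Hence

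$$\partial_t\Psi=\sum_{j\ge1}F(B_j)-F(B_0)+\eta n\ge\eta n/2>0,$$

a contradiction.

**Case 2: $t=0$.** The minimum equals $\eta|x|^2/2\ge0$.

Thus $\Psi(\sigma^2,0)\ge0$. Letting $\eta\downarrow0$ proves (2) for strongly convex $p_j$.

**Step 3: General penalties.** Replace $P_j$ by $P_j+\tau\|\cdot\|_T^2$, and let $L^\tau$ be the resulting criterion. Increasing a penalty decreases its overfit. So Step 2 gives, for every $\theta$,

$$\sigma^2-EL^\tau(\theta+\sigma Z)\le\sum_jD_\sigma(P_j).$$

As $\tau\downarrow0$, $L^\tau$ decreases to $L\ge 0$, and $L^1$ grows at most quadratically. Dominated convergence proves (2).

For orthogonal spaces, both suprema in (1) split over the components, and the part of $\theta$ orthogonal to all the spaces is optimally zero. This gives equality.

**Step 4: The oracle inequality.** Fix $g_1,\dots,g_J$ with finite penalties, and put $g=\sum_jg_j$. Optimality of $(\hat g_j)$ along the segment to $(g_j)$ gives

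$$\|y-\hat g\|_T^2+\sum_jP_j(\hat g_j)+\|\hat g-g\|_T^2\le\|y-g\|_T^2+\sum_jP_j(g_j).$$

Substituting $y=g^*+\epsilon$, we get the basic inequality

$$\begin{aligned}\|\hat g-g^*\|_T^2\le{}&\|g-g^*\|_T^2+\sum_jP_j(g_j)\\&+\Big\{2(\epsilon,\hat g-g)_T-\|\hat g-g\|_T^2-\sum_jP_j(\hat g_j)\Big\}.\end{aligned}\tag{5}$$

Bound the braces by their supremum over $(\hat g_j)$. That supremum is a finite convex function of $\epsilon$. By Assumption 1 and (1), its expectation is at most $D_\sigma(P_1,\dots,P_J)$. Now apply (2). ∎

**Note (a geometric form).** Let $p_j$ be the support function of a closed convex set $C_j=-C_j$. Then (4) gives $\phi_j(y)=\frac12\{|y|^2-\operatorname{dist}^2(y,C_j)\}$, and the same formula holds for $\phi_0$ with $\bigcap_jC_j$. So (2) becomes

$$E\operatorname{dist}^2\Big(Z,\bigcap_jC_j\Big)\le\sum_jE\operatorname{dist}^2(Z,C_j).$$

Royen's (2014) Gaussian correlation inequality is the same statement with $-\log\Pr(Z\in C)$ in place of $E\operatorname{dist}^2(Z,C)$.

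**Note (earlier work).** For quadratic penalties, (2) reduces to Rotfel'd's trace inequality (Lemma 2). It then says that the degrees of freedom of an additive linear smoother are at most the sum over its components; compare Buja, Hastie and Tibshirani (1989). We do not know of an earlier version for general convex penalties.

The quantity (1) is an offset complexity in the sense of Liang, Rakhlin and Sridharan (2015), and Step 4 is standard. Legendre transforms of heat flows also occur in martingale transport (Backhoff-Veraguas et al., 2020).

## Result 2: Multiple λ, Multiple Penalties, cross-validation over $X_T=X_V$

Suppose Assumptions 1 and 2 hold and $g^*=\sum_jg_j^*$. For numbers $R_j>0$ put

$$r_j=\Big(\frac{A_j\sigma^2R_j^{\alpha_j}}n\Big)^{2/(2+\alpha_j)},\qquad r=\sum_jr_j,\qquad\tilde\lambda_j^2=\frac{r_j}{R_j^{v_j}}.$$

Suppose $\sum_j\tilde\lambda_j^2I_j^{v_j}(g_j^*)\le r$. This holds, for instance, when $I_j(g_j^*)\le R_j$ for all $j$. Then, for every design and every $J$, the fit at $\tilde\lambda$ satisfies

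$$E\|\hat g_{\tilde\lambda}-g^*\|_T^2+E\sum_j\tilde\lambda_j^2I_j^{v_j}(\hat g_j)\le Cr.\tag{6}$$

Let a validation set $V$ have new responses at the same covariates. Let $\hat\lambda$ minimize $\|y-\hat g_\lambda\|_V^2$ over a finite set $\Lambda$ containing $\tilde\lambda$. Then

$$E\|\hat g_{\hat\lambda}-g^*\|_T^2\le Cr+C\frac{\sigma^2\log(e|\Lambda|)}n.\tag{7}$$

### Proof

Use (5) with $g_j=g_j^*$, and move half of $\sum_jP_j(\hat g_j)$ to the left. Applying Assumption 1, then (2) for the penalties $P_j/2$, and then Lemma 3,

$$E\|\hat g_{\tilde\lambda}-g^*\|_T^2+\tfrac12E\sum_jP_j(\hat g_j)\le r+\sum_jD_\sigma(P_j/2)\le Cr.$$

This is (6). Lemma 6 then gives (7). ∎

**Note (variants).**

- Rounding $\tilde\lambda_j^2$ down to a power of 2 increases $R_j$ by a bounded factor, so dyadic grids suffice.
- An unpenalized space of dimension $d$ is one more component, with overfit at most $\sigma^2d/n$.
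- If $I_j(g_j^*)\le R_j$ for all $j$, the fit under the constraints $I_j(g_j)\le R_j$ also has risk at most $Cr$, by (3) and Lemma 3.

**Note (earlier work).** For equal exponents and bounded $A_j$, $R_j$ and $\sigma$, the rate in (6) is $Jn^{-2/(2+\alpha)}$. For fixed $J$, rates of this kind go back to Stone (1985).

The notes bound the entropy of the sum by a multiple of $J^{1+\alpha}\delta^{-\alpha}$. That bound corresponds to the slower rate $J^{(2+2\alpha)/(2+\alpha)}n^{-2/(2+\alpha)}$. The powers of $J$ printed in their Result 3 come from using $J^{1-\alpha}$ in place of $J^{1+\alpha}$.

Published rates that are linear in the number of active components generally restrict the design:

- Meier, van de Geer and Bühlmann (2009), Koltchinskii and Yuan (2010), and Tan and Zhang (2019) use compatibility-type conditions. They also treat variable selection, which we do not.
- Sadhanala and Tibshirani (2019) obtain the linear rate for additive trend filtering with growing $J$ and independent covariates.
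- Ferrere, Gamboa and Loubes (2026) allow dependence under conditions on the design density.

For kernel classes, Suzuki (2012) removed design conditions with a Bayesian estimator. Result 2 removes them for ordinary penalized least squares with any seminorms satisfying Assumption 2, including total variation.

## Result 3: Single λ, Multiple Penalties, cross-validation over general $X_T,X_V$

Let the training and validation sets be independent samples of size $n$, with covariates drawn from an arbitrary distribution $Q$. Write $\|\cdot\|_Q$ for the $L_2(Q)$ norm.

Suppose Assumption 1 holds. Suppose Assumption 2 holds for every empirical measure, with common values $A,\alpha,v$, and that $\|g\|_\infty\le I_j(g)$ on $\mathcal G_j$. Let $g^*=\sum_jg_j^*$ with $\frac1J\sum_jI_j^v(g_j^*)\le R^v$, where $R>0$. Put

$$r=J\Big(\frac{A\sigma^2R^\alpha}n\Big)^{2/(2+\alpha)},\qquad q=\frac{J^2R^2(A+\log2J)\log^3n}n,$$

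and use the single parameter $\tilde\lambda^2=r/(JR^v)$ for all components. Then

$$\int\min\{(\hat g_{\tilde\lambda}-g^*)^2,\sigma^2\}\,dQ=O_p(r+\sigma^2/n),\tag{8}$$

$$\|\hat g_{\tilde\lambda}-g^*\|_Q^2=O_p(r+q).\tag{9}$$

If $\hat\lambda$ minimizes the validation error over a finite set $\Lambda\ni\tilde\lambda$, then

$$\|\hat g_{\hat\lambda}-g^*\|_V^2=O_p\Big(r+q+\frac{\sigma^2\log(e|\Lambda|)}n\Big).\tag{10}$$

Suppose in addition that $\|g^*\|_\infty\le\sigma$ and that all fits are clipped to $[-\sigma,\sigma]$ before validation. Then (10) holds without $q$, in both $\|\cdot\|_V$ and $\|\cdot\|_Q$.

Example 1 shows that no estimator can avoid a term of order $J^2R^2/n$ in (9).

### Proof

Let $\hat h=\hat g_{\tilde\lambda}-g^*$ and

$$\mathcal H=\Big\{\sum_jh_j:h_j\in\mathcal G_j,\ \sum_jI_j(h_j)\le J\Big\}.\tag{11}$$

Apply (6) given the covariates. It bounds $E\|\hat h\|_T^2$ by $Cr$, and $E\frac1J\sum_jI_j^v(\hat g_j)$ by $CR^v$. By the inequalities of Markov and Jensen, for each $\eta>0$ there is $M=M(a,\eta)$ such that, with probability at least $1-\eta$,

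$$\|\hat h\|_T^2\le Mr\qquad\text{and}\qquad\hat h\in MR\,\mathcal H.$$

**Case 1: Truncated loss.** Let $\mathcal F=\{\min(|h|,\sigma):h\in MR\,\mathcal H\}$ and $\hat f=\min(|\hat h|,\sigma)$. Truncation is a contraction. So, for every empirical norm, Lemma 4 gives

$$H(\sqrt r,\mathcal F)\le CAJ^{1+\alpha/2}(MR)^\alpha r^{-\alpha/2}=CM^\alpha nr/\sigma^2 .$$

Lemma 5 with $\delta=\sqrt r$ yields $\|\hat f\|_V=O_p(\sqrt r+\sigma/\sqrt n)$.

Given $T$, the variable $\|\hat f\|_V^2$ has mean $\|\hat f\|_Q^2$ and variance at most $\sigma^2\|\hat f\|_Q^2/n$. Hence $E(\|\hat f\|_V-\|\hat f\|_Q)^2\le\sigma^2/n$, and (8) follows.

**Case 2: Squared loss.** We use Theorem 1 of Srebro, Sridharan and Tewari (2010) for the loss $h^2$. Suppose a class is bounded by $b$ and has Rademacher complexity at most $\mathfrak R$ on every set of $n$ points. Then, with probability at least $1-\eta$, every $h$ in the class satisfies

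$$\|h\|_Q^2\le2\|h\|_T^2+C\big\{\mathfrak R^2\log^3n+b^2\log(e/\eta)/n\big\}.$$

For $MR\,\mathcal H$ we can take $b=MRJ$. The Rademacher supremum over this class is $MRJ$ times the largest of the $J$ suprema over the unit balls of the $I_j$. Dudley's bound and the bounded differences inequality give

$$\mathfrak R\le CMRJ\sqrt{(A+\log2J)/n}.$$

This proves (9).

**Case 3: Validation.** By Markov's inequality given $T$, the bound (9) also holds for $\|\hat h\|_V^2$. Lemma 6 then gives (10).

If $\|g^*\|_\infty\le\sigma$, the error of the clipped fit at $\tilde\lambda$ is at most $2\hat f$ pointwise. So Case 1 and Lemma 6 give (10) without $q$.

Finally, every clipped error $h_\lambda$ is bounded by $2\sigma$. Chernoff's bound gives

$$\Pr\big(\|h_\lambda\|_V^2\le\tfrac12\|h_\lambda\|_Q^2\ \big|\ T\big)\le\exp\{-n\|h_\lambda\|_Q^2/(32\sigma^2)\}.$$

A union bound over $\Lambda$ transfers the result to $\|\cdot\|_Q$. ∎

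## Result 4: Multiple Constraints, least favorable dependence

The sum of overfits also gives a lower bound for all estimators, once that sum is large relative to the dimension of each component.

Let $K_1,\dots,K_J\subset\mathbb R^n$ be compact convex sets with $K_j=-K_j$. Let $D_j$ be the overfit of the constraint $K_j$. For $N(0,\sigma^2\mathrm{Id})$ errors, let $\mathfrak M(K)$ be the minimax risk over $K$ in $\|\cdot\|_T^2$.

Replacing $K_j$ by $U_jK_j$, with $U_j$ orthogonal, leaves each single-component problem unchanged. It alters only the dependence between components.

Put $d=n\sum_jD_j/\sigma^2$. Suppose $d\ge1$ and $\dim K_j\le d$ for all $j$. Then, for a universal $c>0$,

$$c\min\Big(\sigma^2,\sum_jD_j\Big)\le\sup_{U_1,\dots,U_J}\mathfrak M\Big(\sum_jU_jK_j\Big)\le\min\Big(\sigma^2,\sum_jD_j\Big).$$

### Proof

The upper bound follows from (3) and from the estimator $y$. For the lower bound we use random rotations, an idea from Bourgain, Lindenstrauss and Milman (1988).

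Rescale so that $\sigma=1$. Let $N=\min(n,\lceil d\rceil)$, so that $d\ge N/2$. Rotate every $K_j$ into a fixed copy of $\mathbb R^N$, and work in that space.

Let $\pi_j$ be the projection onto $K_j$, and put $G_j(y)=\sup_{h\in K_j}\{2\langle y,h\rangle-|h|^2\}$. Then $nD_j=EG_j(Z)$. Since $K_j$ is convex and contains $0$,

$$|\pi_jy|^2\le\langle y,\pi_jy\rangle,\qquad G_j(y)\le2\langle y,\pi_jy\rangle,\qquad G_j(ty)\le(1\vee t^2)G_j(y)\quad(t\ge0).$$

Let $z$ be uniform on the sphere of radius $\sqrt N$, and put $b_j=E\langle z,\pi_jz\rangle$. Writing $Z$ in polar coordinates gives $nD_j\le2EG_j(z)\le4b_j$. Therefore $b=\sum_jb_j\ge N/8$.

Take $U_j$ independent and uniform on the orthogonal group of $\mathbb R^N$, and let $h_j=U_j\pi_j(U_j^\top z)$. Given $z$, the $h_j$ are independent. They have means $(b_j/N)z$ by rotation invariance, and second moments at most $b_j$. The vector $\theta=\frac N{8b}\sum_jh_j$ lies in $K=\sum_jU_jK_j$ and satisfies

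$$E\langle z,\theta\rangle=\frac N8,\qquad E|\theta|^2\le\frac N{64}+\frac{N^2}{64b}\le\frac N4 .$$

So $E\{\langle z,\theta\rangle-|\theta|^2/4\}\ge N/16$. The expression in braces is negative when $|\theta|>4\sqrt N$. Hence, for some fixed rotations, the set $K'=\{\theta\in K:|\theta|\le4\sqrt N\}$ satisfies

$$E\sup_{\theta\in K'}\langle z,\theta\rangle\ge N/16 .$$

Take a maximal $\sqrt N/32$-separated subset of $K'$, with $M$ points. Since $Ee^{\langle z,\theta\rangle}\le e^{|\theta|^2/2}$,

$$N/16\le N/32+4\sqrt N\sqrt{2\log M}.$$

Thus $\log M\ge2^{-15}N$.

Multiply these points by a small universal constant. They remain in $K$, their squared distances are at least a universal multiple of $N$, and their pairwise Kullback–Leibler divergences are at most $(\log M)/16$. Fano's inequality, or Le Cam's if $M=2$, gives $\mathfrak M(K)\ge cN/n$. ∎

## Lemmas

### Lemma 1:

Let $\phi:\mathbb R^n\to\mathbb R$ be strongly convex with a 1-Lipschitz gradient. Put $\phi_t(y)=E\phi(y+\sqrt tZ)$ and $u(t,x)=\phi_t^c(x)-\frac12|x|^2+\frac{nt}2$. Then

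$$0\le u(t,x)-u(0,x)\le nt/2.$$

For $t>0$, the function $u$ is smooth, $\nabla^2u\succeq0$, and $\partial_tu=F(\nabla^2u)$.

**Proof:** Jensen's inequality and the Lipschitz gradient give $\phi\le\phi_t\le\phi+nt/2$. Taking conjugates proves the first claim.

For $t>0$, $\phi_t(y)$ is smooth in $(t,y)$ and solves $\partial_t\phi_t=\frac12\operatorname{tr}\nabla^2\phi_t$. It also satisfies $c\,\mathrm{Id}\preceq\nabla^2\phi_t\preceq\mathrm{Id}$ for some $c>0$.

The supremum defining $\phi_t^c(x)$ is therefore attained at the unique solution $y(t,x)$ of $\nabla\phi_t(y)=x$. This solution is smooth by the implicit function theorem. Differentiating $\phi_t^c(x)=\langle x,y\rangle-\phi_t(y)$ gives

$$\nabla\phi_t^c(x)=y,\qquad\nabla^2\phi_t^c(x)=\big(\nabla^2\phi_t(y)\big)^{-1},\qquad\partial_t\phi_t^c(x)=-\tfrac12\operatorname{tr}\nabla^2\phi_t(y).$$

Hence $\mathrm{Id}+\nabla^2u=(\nabla^2\phi_t(y))^{-1}\succeq\mathrm{Id}$, and

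$$\partial_tu=\tfrac n2-\tfrac12\operatorname{tr}\big[(\mathrm{Id}+\nabla^2u)^{-1}\big]=F(\nabla^2u).\qquad∎$$

### Lemma 2:

On positive semidefinite matrices, $F$ is nondecreasing, $F(B+B')\le F(B)+F(B')$, and $F(\eta\,\mathrm{Id})\le\eta n/2$.

**Proof:** Matrix inversion reverses order, and $2F(B)=n-\operatorname{tr}[(\mathrm{Id}+B)^{-1}]$. So $F$ is nondecreasing. For the same reason,

$$\operatorname{tr}\big[B(\mathrm{Id}+B+B')^{-1}\big]\le\operatorname{tr}\big[B(\mathrm{Id}+B)^{-1}\big].$$

Adding the inequality with $B$ and $B'$ exchanged gives subadditivity. The last claim is immediate. ∎

### Lemma 3:

Let $I$ satisfy the entropy bound of Assumption 2 with constants $A,\alpha$. For $s,R>0$ put $\rho=(As^2R^\alpha/n)^{2/(2+\alpha)}$. Let $P=\rho(I/R)^v$ with $v\ge1$, or let $P$ be the constraint $I\le R$. Then

$$D_s(P)\le D_s(P/2)\le C\rho .$$

**Proof:** We first derive a moment form of van de Geer (2000, Lemma 8.4).

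Let $\delta_k=2^{-k}(2A)^{1/\alpha}$ for $k\ge0$. The entropy of $\{I\le1\}$ at $\delta_0$ is below $\log2$, so one ball covers this set. By symmetry, all its elements have $\|g\|_T\le\delta_0$.

Dudley's bound and Gaussian concentration give

$$\sup_{I(g)\le1,\ \|g\|_T\le\delta_k}(Z,g)_T\le C\sqrt{A/n}\,\delta_k^{1-\alpha/2}+\frac{\delta_k}{\sqrt n}\xi_k,$$

where $\xi_k\ge0$ and $\Pr(\xi_k>t)\le e^{-t^2/2}$. Apply this on the shells $\delta_{k+1}<\|g\|_T\le\delta_k$ and use homogeneity. For all $g$,

$$(Z,g)_T\le W\sqrt{A/n}\,\|g\|_T^{1-\alpha/2}I^{\alpha/2}(g),\qquad W=C\Big(1+\sum_k2^{-k\alpha/2}\xi_k\Big).$$

By Minkowski's inequality, each moment of $W$ is bounded in terms of its order and $a$.

For the power penalty, put $m=\max\{\|g\|_T^2/\rho,\ (I(g)/R)^v\}$ and $\kappa=\frac{2-\alpha}4+\frac\alpha{2v}\le1-\frac a4$. Then

$$2s(Z,g)_T-\|g\|_T^2-\tfrac12P(g)\le\rho\,(2Wm^\kappa-m/2)\le\rho\,(1+4W)^{4/a}.$$

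For the constraint, the same display holds with $m=\|g\|_T^2/\rho$ and $\kappa=(2-\alpha)/4$. Take expectations and use (1) with $\theta=0$. ∎

### Lemma 4:

Suppose Assumption 2 holds with common $A,\alpha$. Then the class (11) satisfies

$$H(\delta,\mathcal H,\|\cdot\|_T)\le CAJ^{1+\alpha/2}\delta^{-\alpha}\quad\text{for all }\delta>0 .$$

**Proof:** Fix $u>0$. Choose $s$ so that $\rho=(As^2/n)^{2/(2+\alpha)}$ equals $u^2/J$. Apply (2) and Lemma 3 to the penalties $\rho I_j$, whose sum is at most $J\rho$ for the decompositions in (11). This gives

$$E\sup_{h\in\mathcal H}\{2s(Z,h)_T-\|h\|_T^2\}\le CJ\rho=Cu^2 .$$

So $\mathcal H_u=\{h\in\mathcal H:\|h\|_T\le u\}$ satisfies $E\sup_{\mathcal H_u}(Z,h)_T\le Cu^2/s$. By Sudakov's inequality, any $u/4$-separated subset of $\mathcal H_u$ has log-cardinality at most

$$Cnu^2/s^2=CAJ^{1+\alpha/2}u^{-\alpha}.$$

The class $\mathcal H$ is convex and symmetric. Its intersection with a ball of radius $u$ centered in $\mathcal H$ therefore lies in a translate of $2\mathcal H_u$. It follows that

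$$H(u/2,\mathcal H)\le H(u,\mathcal H)+CAJ^{1+\alpha/2}u^{-\alpha}.$$

Sum over $u=2\delta,4\delta,\dots$. The entropy vanishes for large $u$, because $\mathcal H$ is bounded. ∎

### Lemma 5:

Let $\mathcal F$ be a class of functions with values in $[0,\sigma]$. Suppose its $\delta$-entropy is at most $H$ in every empirical norm. For independent samples $T,V$ of size $n$ from $Q$,

$$E\sup_{f\in\mathcal F}\big|\|f\|_T-\|f\|_V\big|\le2\delta+\sigma\sqrt{2(H+\log2)/n}.$$

**Proof:** This is the swapping argument of Pollard (1984), also used in Lemma 2 of the notes.

Condition on the unordered pairs $\{x_i,x_i'\}$, so that membership in $T$ is decided by independent signs $w_i$. Let $\|f\|_{2n}^2=\frac12(\|f\|_T^2+\|f\|_V^2)$. Passing to a $\delta$-cover in this norm costs at most $2\delta$.

For $f$ in the cover with $\|f\|_{2n}>0$,

$$\big|\|f\|_T-\|f\|_V\big|\le\frac{\big|\sum_iw_i\{f^2(x_i)-f^2(x_i')\}\big|}{\sqrt2\,n\|f\|_{2n}}.$$

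The squared coefficients of the signs sum to at most $\sigma^2/n$. The maximal inequality for sub-Gaussian variables finishes the proof. ∎

### Lemma 6:

Let $\{\hat g_\lambda:\lambda\in\Lambda\}$ be finitely many functions determined by $T$, and let $\hat\lambda$ minimize their validation error. Under Assumption 1, for each fixed $\tilde\lambda\in\Lambda$,

$$\|\hat g_{\hat\lambda}-g^*\|_V\le\|\hat g_{\tilde\lambda}-g^*\|_V+2S,\qquad ES^2\le C\sigma^2\log(e|\Lambda|)/n .$$

**Proof:** Put $h_\lambda=\hat g_\lambda-g^*$. Let $S$ be the maximum over $\lambda$ of $|(\epsilon,h_\lambda-h_{\tilde\lambda})_V|/\|h_\lambda-h_{\tilde\lambda}\|_V$, with $0/0=0$. Then

$$\|h_{\hat\lambda}\|_V^2-\|h_{\tilde\lambda}\|_V^2\le2(\epsilon,h_{\hat\lambda}-h_{\tilde\lambda})_V\le2S\big(\|h_{\hat\lambda}\|_V+\|h_{\tilde\lambda}\|_V\big),$$

which gives the first claim. Since $S^2$ is convex in the validation errors, Assumption 1 reduces the second claim to the usual bound for a maximum of squared Gaussians. ∎

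## Example 1: Sobolev and total variation penalties

Let $x\in[0,1]^J$, and let $\mathcal G_j$ consist of functions of the $j$th coordinate. Fix an integer $m\ge1$. Let $\Omega(g)$ be either $(\int_0^1g^{(m)}(z)^2dz)^{1/2}$ or the total variation of $g^{(m-1)}$. Put

$$I(g)=\sum_{k<m}|g^{(k)}(0)|+\Omega(g).$$

Taylor's formula gives $\|g\|_\infty\le I(g)$. The unit ball has entropy at most $A_m\delta^{-1/m}$ in every empirical norm (Birman and Solomjak, 1967; van de Geer, 2000, Chapter 2). Take standard Gaussian errors and $g^*=\sum_jg_j^*$ with $I(g_j^*)\le1$.

**In-sample error.** By Result 2, a single penalty parameter $\tilde\lambda^2\asymp n^{-2m/(2m+1)}$, which does not depend on $J$, gives

$$E\|\hat g_{\tilde\lambda}-g^*\|_T^2\le C_mJn^{-2m/(2m+1)}$$

for every $J$ and every set of design points.

The same bound holds with $\Omega$ in place of $I$. To see this, split off the Taylor polynomials as one unpenalized component of dimension at most $Jm$. This covers additive smoothing splines, additive locally adaptive regression splines and the fused lasso additive model.

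The bound with $m=1$ also holds for additive isotonic regression when the true and fitted components take values in $[0,1]$. That constraint set lies in $\{I\le1\}$, and shrinking a constraint set cannot increase its overfit.

**Out-of-sample error.** By (9), uniformly over all distributions $Q$ on $[0,1]^J$ and with constants depending on $m$,

$$\|\hat g_{\tilde\lambda}-g^*\|_Q^2=O_p\Big(Jn^{-2m/(2m+1)}+\frac{J^2\log(2J)\log^3n}n\Big).$$

The first term is the known minimax rate for independent uniform covariates (Stone, 1985; Raskutti, Wainwright and Yu, 2012).

The second term is necessary apart from its logarithms. Let all $J$ coordinates equal one Bernoulli$(1/n)$ variable, and let $g_j^*(x_j)=\pm Rx_j$ with a common unknown sign. Then $I(g_j^*)=R$.

With probability at least $1/4$, every training covariate is zero, and the data carry no information about the sign. The two regression functions are $2JR/\sqrt n$ apart in $L_2(Q)$. So for one of the signs, any estimator has squared error at least $J^2R^2/n$ with probability at least $1/8$.

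With $R=1$, the minimax rate over all designs is therefore $Jn^{-2m/(2m+1)}+J^2/n$, up to logarithms in the second term only. For $J\le n^{1/(2m+1)}/\log^4n$ it has the same order as for independent covariates.
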